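\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\mathrm{Vol}}
\newcommand{\Gvollb}{\mathrm{GVolLB}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf An Elementary Proof of the Hardt--Talwar Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hardt and Talwar showed that any $d$ linear queries can be answered with
$\eps$-differential privacy and with $\ell_2$-error within a factor
$O(\log^{3/2}d)$ of a lower bound given by volumes of projections. Their proof
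assumes the Hyperplane Conjecture. The known unconditional proofs go through
the recent solution of that conjecture or through Klartag's perturbation
theorem, which rests on the Bourgain--Milman inequality.

We prove the same bound, unconditionally and with an explicit constant, from
the inverse function theorem and the change of variables formula. All of the
convex geometry is replaced by one short lemma: some exponential tilt of the
$K$-norm noise has small variance on a subspace of half the dimension. The
tight bound $\Theta(\eps^{-1}d\min\{\sqrt d,\sqrt{\log(n/d)}\})$ for random
queries then follows by counting.
\end{abstract}

\section{Introduction}

A differentially private mechanism protects individuals by perturbing its
answers, and a basic question is how small the perturbation can be. We study
this question in the model of Hardt and Talwar~\cite{HT10}. The
\emph{database} is a vector $x\in\R^n$, for instance a histogram, and the
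\emph{query} is a linear map $F\colon\R^n\to\R^d$. The mechanism releases a
random vector $a\in\R^d$. Privacy requires that moving $x$ by at most $1$ in the
$\ell_1$-norm change the probability of each event by a factor of at most
$e^\eps$. The \emph{error} is the worst case over $x$ of $\E\|a-Fx\|_2$.

Hardt and Talwar found that the best possible error is governed by
$K=FB_1^n$, the image of the unit $\ell_1$-ball. For $1\le k\le d$ let
\[
g_k(K)=k^{3/2}\,\sup_P\vol_k(PK)^{1/k},
\qquad
\Gvollb(F,\eps)=\eps^{-1}\max_{1\le k\le d}g_k(K),
\]
where $P$ ranges over the orthogonal projections of rank $k$. A short packing
argument shows that error $\Omega(\Gvollb)$ is unavoidable. The hard part is
to build a mechanism that comes close to this bound. We show that this takes
only calculus and linear algebra.

\subsection{Our results}

We prove the main theorem of~\cite{HT10} (Theorem~1.5 there, in the form of the
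corollary that concludes their Section~7), with the Hyperplane Conjecture
removed from its hypotheses.

\begin{theorem}\label{thm:main}
Let $F\colon\R^n\to\R^d$ be any linear map, and let $\eps>0$.
\begin{enumerate}
\item Some $\eps$-differentially private mechanism has error at most
$46\log_2^{3/2}(d+1)\cdot\Gvollb(F,\eps)$.
\item If $\eps\le1$, every $\eps$-differentially private mechanism has error
at least $\frac1{250}\Gvollb(F,\eps)$.
\end{enumerate}
\end{theorem}

The condition $\eps\le1$ disappears under the form of privacy that the lower
bound of~\cite{HT10} uses; see Remark~\ref{rem:eps}. The same mechanism also
gives their tight bound for random queries, with an upper bound that is valid
for all matrices with bounded entries.

\begin{theorem}\label{thm:random}
Let $1\le d\le n/2$ and $\eps>0$, and put
$R=\eps^{-1}d\cdot\min\{\sqrt d,\sqrt{\log(n/d)}\}$.
\begin{enumerate}
\item Every $F\in[-1,1]^{d\times n}$ has an $\eps$-differentially private
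mechanism with error $O(R)$.
\item If $\eps\le1$, then for all but an $e^{-\Omega(\sqrt{nd})}$ fraction of
the matrices $F\in\{-1,1\}^{d\times n}$, every $\eps$-differentially private
mechanism has error $\Omega(R)$.
\end{enumerate}
\end{theorem}

Our mechanism is the recursion of~\cite{HT10} with a different noise
distribution. We bound its privacy loss and its error. Implementation in
polynomial time is a separate theorem of~\cite{HT10}, which we do not revisit.
Figure~\ref{fig:summary} compares the known routes to Theorem~\ref{thm:main}.

\begin{figure}[ht]
\centering\small
\begin{tabular}{|l|l|p{7.2cm}|}
\hline
{\bf Proof} & {\bf Geometric input} & {\bf What that input relies on}\\
\hline\hline
\cite{HT10} with \cite{KL25} & slicing theorem &
stochastic localization, Guan's bound, $M$-ellipsoids\\
\hline
\cite{HT10} with \cite{KM26} & slicing theorem &
Brenier's map, Caffarelli's regularity and contraction theorems, estimates for
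third derivatives\\
\hline
\cite{BDKT12} & perturbation theorem & Bourgain--Milman inequality\\
\hline\hline
this paper & Lemma~\ref{lem:tilt} &
inverse function theorem, change of variables\\
\hline
\end{tabular}
\caption{Unconditional constructions of a nearly optimal mechanism.}
\label{fig:summary}
\end{figure}

\subsection{Previous Work}

Differential privacy and the Laplace mechanism were introduced by Dwork,
McSherry, Nissim and Smith~\cite{DMNS06}. Three parts of our argument are taken
from Hardt and Talwar~\cite{HT10} and are reproved below: the packing lower
bound, the $K$-norm noise (a case of the exponential mechanism~\cite{MT07}),
and the recursion on eigenspaces of the covariance matrix. To bound the
eigenvalues, they combine the Hyperplane Conjecture with an estimate for
sections of isotropic bodies from Milman and Pajor~\cite{MP89}.

The conjecture is now the slicing theorem of Klartag and Lehec~\cite{KL25},
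who built on work of Guan~\cite{Guan24}. Shorter proofs have
followed~\cite{KL26,KM26}. The simplest that we know is due to Kipp and
E.~Milman~\cite{KM26}. It differentiates the Monge--Amp\`ere equation of a
Gaussian transport map twice and then applies the Gaussian Poincar\'e
inequality.

The work closest to ours is that of Bhaskara, Dadush, Krishnaswamy and
Talwar~\cite{BDKT12}, who first avoided the conjecture by perturbing the noise.
They use a constructive form of Klartag's theorem~\cite{Kla06} that every
convex body is close to one with bounded isotropic constant. They also prove a
stronger lower bound than $\Gvollb$, which improves the approximation ratio for
the squared error from $O(\log^3d)$ to $O(\log^2d)$; we do not reprove that
bound. Nikolov, Talwar and Zhang~\cite{NTZ13} treat approximate privacy and
small databases.

We owe to Klartag~\cite{Kla06} the idea of searching among exponential tilts
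and of reading the covariance of a tilt as a Jacobian. Our family of tilts
corresponds to the translates of the polar body that he studies
in~\cite{Kla18}. A related change of variables, in which stochastic
localization supplies the tilt, appears in~\cite{KL26}. We parametrize the
tilts by the proximal map of Minty and Moreau~\cite{Min62,Mor65}, and integrals
of sums of principal minors are familiar from Hessian measures~\cite{TW99}. Our
contribution is the way these are combined in Lemma~\ref{lem:tilt}, which to
our knowledge is new.

For random queries, \cite{HT10} quote two theorems on random
polytopes~\cite{LPRT05,KK09}. We use Maurey's sampling argument~\cite{Pis81},
which recovers a volume estimate of~\cite{BF88,CP88}, and a packing by sparse
databases in the spirit of De~\cite{De12}.

\subsection{Overview and organization of the paper}

Section~\ref{sec:prelim} fixes the definitions and Section~\ref{sec:lower}
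proves the lower bound.

The new argument is in Section~\ref{sec:tilt}. Multiplying the density
$e^{-\|z\|_K}$ by $e^{\ip\xi z}$, for $\xi$ inside the polar body of $K$, at
most doubles the privacy loss. So we are free to choose $\xi$. The covariance
of the tilted noise is the Jacobian of the map that sends $\xi$ to the mean $p$
of the noise. Klartag integrates the determinant of this Jacobian over a
multiple of the polar body. He therefore needs to know that the polar body has
large volume, and this is the Bourgain--Milman inequality.

We make two changes. First, we use $y=p+s^2\xi$ as the variable, where $s$ is
the standard deviation we are aiming for. This variable ranges over all of
$\R^d$, so we can integrate over a cube, whose volume is known. Second, we
integrate the $k\times k$ principal minors of $\partial p/\partial y$. On
average each minor is bounded in terms of a $k$-dimensional projection of $K$,
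and the sum of the minors controls the $k$-th eigenvalue of the covariance. We
never need to know where the eigenspaces lie.

Section~\ref{sec:recursion} runs the recursion and completes the proof of
Theorem~\ref{thm:main}. Section~\ref{sec:random} deduces
Theorem~\ref{thm:random}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
The Euclidean norm is $\|\cdot\|$, and balls are closed Euclidean balls. We
write $P_U$ for the orthogonal projection onto a subspace $U$. A
\emph{symmetric convex body} is a compact convex set $K=-K$ with nonempty
interior. It is the unit ball of a norm $\|\cdot\|_K$, whose dual norm is
$\|\xi\|_*=\max_{z\in K}\ip\xi z$. The set $FB_1^n$ is such a body inside the
range of $F$.

\subsection{Differential Privacy}

\begin{definition}\label{def:dp}
A \emph{mechanism} assigns to each $x\in\R^n$ a probability measure $\mu_x$ on
$\R^d$. It is \emph{$\eps$-differentially private} if
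$\mu_x(S)\le e^\eps\mu_{x'}(S)$ for every measurable $S$ whenever
$\|x-x'\|_1\le1$. Its \emph{error} on $F$ is $\sup_x\E_{a\sim\mu_x}\|a-Fx\|$.
\end{definition}

We use the basic composition rule~\cite{DMNS06}: any function of the outputs of
independent mechanisms with parameters $\eps_1,\dots,\eps_\ell$ is
$(\sum_j\eps_j)$-differentially private. It holds because the ratios of the
densities multiply.

\subsection{Two facts about volume}

\begin{fact}\label{fact:cover}
If $K$ is covered by $N$ balls of radius $\rho$, then
$g_k(K)\le\sqrt{2\pi e}\,N^{1/k}k\rho$.
\end{fact}

\begin{proof}
Each projection of $K$ is also covered by $N$ balls of radius $\rho$. The unit
ball of $\R^k$ has volume at most
$\int e^{k(1-\|z\|^2)/2}\,dz=(2\pi e/k)^{k/2}$.
\end{proof}

\begin{fact}\label{fact:jacobian}
Let $T\colon\R^k\to\R^k$ be smooth, with a positive definite Jacobian $DT$ at
every point. Then $\int_Q\det DT=\vol_k(TQ)$ for every cube $Q$.
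\end{fact}

\begin{proof}
Integration along a segment gives $\ip{T(u)-T(v)}{u-v}>0$ for $u\ne v$. So $T$
is injective, and the change of variables formula applies.
\end{proof}

\section{Lower bounds via packing}\label{sec:lower}

We state the packing argument of~\cite{HT10} as a bound on coverings.

\begin{lemma}\label{lem:packing}
Suppose that an $\eps$-differentially private mechanism has error $\alpha$ on
$F$. Then for each integer $\lambda\ge1$, the set $K=FB_1^n$ is covered by at
most $2e^{\eps\lambda}$ balls of radius $4\alpha/\lambda$.
\end{lemma}

\begin{proof}
Take points $Fx_1,\dots,Fx_N$ with $\|x_i\|_1\le\lambda$ and with pairwise
distances greater than $4\alpha$. The balls $S_i$ of radius $2\alpha$ around
them are disjoint, and $\mu_{x_i}(S_i)\ge\frac12$ by Markov's inequality.
Walking from $0$ to $x_i$ in $\lambda$ equal steps shows that
$\mu_0(S_i)\ge\frac12e^{-\eps\lambda}$. Hence $N\le2e^{\eps\lambda}$. For a
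maximal family of such points, the balls of radius $4\alpha$ cover $\lambda K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Fix $k$ and take $\lambda=\lceil k/\eps\rceil$, so that $\eps\lambda\le2k$. By
Lemma~\ref{lem:packing} and Fact~\ref{fact:cover}, a mechanism with error
$\alpha$ satisfies
$g_k(K)\le\sqrt{2\pi e}\cdot2e^2\cdot4\alpha\eps\le250\,\alpha\eps$.
\end{proof}

\begin{remark}\label{rem:eps}
The lower bound in~\cite{HT10} is stated for all $\eps$, and its proof uses
$\mu_x(S)\le e^{\eps\|x-x'\|_1}\mu_{x'}(S)$ at non-integer distances as well.
If a mechanism $M$ has this property, then $x\mapsto\eps M(x/\eps)$ is
$1$-differentially private, so our lower bounds apply to $M$ for every
$\eps>0$. All mechanisms constructed below have the property. Under
Definition~\ref{def:dp} alone some restriction on $\eps$ is necessary, since for
$d=n=1$ the error can be as small as $O(e^{-\eps/2})$ when $\eps$ is
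large~\cite{GV16}.
\end{remark}

\section{The tilted $K$-norm mechanism}\label{sec:tilt}

In this section $K\subseteq\R^d$ is a symmetric convex body, and $\Omega$ is the
bounded open convex set $\{\xi:\|\xi\|_*<1\}$.

\begin{definition}
For $\xi\in\Omega$, let $\nu_\xi$ be the probability measure on $\R^d$ with
density proportional to $\exp(\ip\xi z-\|z\|_K)$, and let $\Sigma(\xi)$ be its
covariance matrix. When $K=FB_1^n$, the mechanism ${\bf KM}_\xi(F,\eps)$ draws
$Z\sim\nu_\xi$ and outputs $Fx+\frac2\eps(Z-\E Z)$.
\end{definition}

\begin{lemma}\label{lem:private}
For every $\xi\in\Omega$, the mechanism ${\bf KM}_\xi(F,\eps)$ is
$\eps$-differentially private.
\end{lemma}

\begin{proof}
The log-density of $Z$ is $2$-Lipschitz for $\|\cdot\|_K$, so that of the added
noise is $\eps$-Lipschitz. Moreover, $\|Fx-Fx'\|_K\le\|x-x'\|_1$.
\end{proof}

To choose $\xi$ we use the logarithmic Laplace transform
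$\Lambda(\xi)=\ln\E_{z\sim\nu_0}e^{\ip\xi z}$.

\begin{fact}\label{fact:laplace}
The function $\Lambda$ has the following properties on $\Omega$.
\begin{enumerate}
\item[(a)] $0\le\Lambda(\xi)\le-d\ln(1-\|\xi\|_*)$.
\item[(b)] $\Lambda$ is smooth, and $\nabla^2\Lambda=\Sigma$ is positive
definite.
\item[(c)] $\Lambda(\xi)\to\infty$ as $\xi$ approaches the boundary of
$\Omega$.
\end{enumerate}
\end{fact}

\begin{proof}
Since $\nu_0$ has mean zero, Jensen's inequality gives $\Lambda\ge0$. For the
upper bound, use $\ip\xi z\le\|\xi\|_*\|z\|_K$ and rescale $z$. Differentiation
under the integral gives (b). For (c), let $\|\xi_0\|_*=1$ and pick $z_0\in K$
with $\ip{\xi_0}{z_0}=1$. Then $\ip{\xi_0}z-\|z\|_K\ge-2$ on the set
$\{tz_0+u:t\ge0,\ u\in K\}$, which has infinite volume. So the integral
defining $\Lambda$ diverges at $\xi_0$, and Fatou's lemma gives the claim.
\end{proof}

The next lemma takes the place of the Hyperplane Conjecture.

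\begin{lemma}\label{lem:tilt}
Let $k=\lceil d/2\rceil$. There is a $\xi\in\Omega$ for which the eigenvalues
$\sigma_1\ge\dots\ge\sigma_d$ of $\Sigma(\xi)$ satisfy
$\sigma_k+\dots+\sigma_d\le512\,g_k(K)^2$.
\end{lemma}

\begin{proof}
Put $w=k^{-3/2}g_k(K)$, so that each $k$-dimensional projection of $K$ has
volume at most $w^k$. Let $s=8dw$ and $Q=[-s,s]^d$.

\emph{Step 1: a new variable.}
For $y\in\R^d$, the function $\Lambda(\xi)+\frac{s^2}2\|\xi\|^2-\ip y\xi$ is
strictly convex on $\Omega$ and tends to infinity at the boundary. It therefore
has exactly one critical point $\xi=\xi(y)$. Writing
$p=p(y)=\nabla\Lambda(\xi(y))$, we have
\[
y=p+s^2\xi.
\]
By the inverse function theorem, $\xi(y)$ is smooth with Jacobian
$(\Sigma+s^2\Id)^{-1}$, where $\Sigma=\Sigma(\xi(y))$. So the Jacobian of $p$ is
\[
A(y)=\Sigma\,(\Sigma+s^2\Id)^{-1}.
\]
This matrix is symmetric and positive definite, with eigenvalues
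$\sigma_i/(\sigma_i+s^2)$ in non-increasing order.

\emph{Step 2: $p$ maps $Q$ into $2dK$.}
For $y\in Q$ we have $4s^2\ip p\xi\le\|p+s^2\xi\|^2\le ds^2$, so
$\ip p\xi\le d/4$. Choose $\eta$ with $\|\eta\|_*=\frac12$ and
$\ip p\eta=\frac12\|p\|_K$. Fact~\ref{fact:laplace}(a) and the convexity of
$\Lambda$ give
\[
d\ln2\;\ge\;\Lambda(\eta)\;\ge\;\Lambda(\xi)+\ip p{\eta-\xi}
\;\ge\;\tfrac12\|p\|_K-\tfrac d4.
\]
Hence $\|p\|_K\le2d$.

\emph{Step 3: averaging the minors.}
Let $I$ be a set of $k$ coordinates and let $A_I$ be the corresponding
principal submatrix of $A$. Fix the coordinates of $y\in Q$ outside $I$. The
map $y_I\mapsto p(y)_I$ has the positive definite Jacobian $A_I$. By Step~2 it
sends $[-s,s]^I$ into a $k$-dimensional projection of $2dK$.
Fact~\ref{fact:jacobian} therefore gives
\[
\int_{[-s,s]^I}\det A_I\,dy_I\le(2dw)^k.
\]
There are at most $2^d\le4^k$ sets $I$, so for $y$ uniform in $Q$,
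\[
\E_y\sum_{|I|=k}\det A_I(y)\;\le\;4^k\Bigl(\frac{2dw}{2s}\Bigr)^k=2^{-k}.
\]
Fix a point $y$ at which the sum is at most $2^{-k}$, and take $\xi=\xi(y)$.
The sum of the principal $k\times k$ minors is the $k$-th elementary symmetric
function of the eigenvalues, so it is at least $(\sigma_k/(\sigma_k+s^2))^k$.
It follows that $\sigma_k\le s^2$. Since $d\le2k$,
\[
\sigma_k+\dots+\sigma_d\le ds^2=64d^3w^2\le512k^3w^2=512\,g_k(K)^2.\qedhere
\]
\end{proof}

\section{Arbitrary queries}\label{sec:recursion}

\subsection{The recursion}

Lemma~\ref{lem:tilt} gives accurate answers on a subspace of more than half the
dimension. As in~\cite{HT10}, we keep that part of the answer and start afresh
on the orthogonal complement. The mechanism is shown in Figure~\ref{fig:tm}.
It takes positive privacy budgets $\eps_1,\eps_2,\dots$, one for each round.
The tilts and subspaces depend on $F$ but not on the database.

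\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{.9\textwidth}
\vspace{1mm}
${\bf TM}(F;\eps_1,\eps_2,\dots)$:
\begin{enumerate}
\item If $F=0$, output $0$. Otherwise regard $F$ as a map onto its range, of
dimension $m$, and let $k=\lceil m/2\rceil$.
\item Apply Lemma~\ref{lem:tilt} to the body $FB_1^n$ in this space to obtain
$\xi$. Let $u_1,\dots,u_m$ be an orthonormal eigenbasis of $\Sigma(\xi)$,
ordered from the largest eigenvalue to the smallest.
\item Put $U=\mathrm{span}\{u_1,\dots,u_{k-1}\}$ and
$V=\mathrm{span}\{u_k,\dots,u_m\}$.
\item Draw $a\sim{\bf KM}_\xi(F,\eps_1)$ with fresh randomness, and output
$P_Va+{\bf TM}(P_UF;\eps_2,\eps_3,\dots)$.
\end{enumerate}
\vspace{1mm}
\end{minipage}}
\caption{The recursive tilted mechanism.}
\label{fig:tm}
\end{figure}

Let $m_j$, $k_j$ and $V_j$ be the values in round $j$, and let $\ell$ be the
number of rounds with a nonzero query. Since
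$m_{j+1}+1=k_j\le(m_j+1)/2$, we have
\begin{equation}\label{eq:rounds}
1\le k_j\le2^{-j}(d+1)\quad\text{for }j\le\ell,
\qquad\text{and hence}\qquad \ell\le\log_2(d+1).
\end{equation}

\subsection{Privacy and near optimality}

\begin{lemma}\label{lem:tm}
The mechanism ${\bf TM}(F;\eps_1,\eps_2,\dots)$ is
$(\eps_1+\dots+\eps_\ell)$-differentially private. With $K=FB_1^n$, its output
$a$ on any database $x$ satisfies
\[
\E\|a-Fx\|^2\le2048\sum_{j=1}^\ell\frac{g_{k_j}(K)^2}{\eps_j^2}.
\]
\end{lemma}

\begin{proof}
Privacy follows from Lemma~\ref{lem:private} and composition. The spaces
$V_1,\dots,V_\ell$ form an orthogonal decomposition of the range of $F$. So if
$Z_j$ is the vector drawn in round $j$, then
\[
a-Fx=\sum_{j=1}^\ell\frac2{\eps_j}P_{V_j}(Z_j-\E Z_j),
\]
and the terms are mutually orthogonal. By Lemma~\ref{lem:tilt} we have
$\E\|P_{V_j}(Z_j-\E Z_j)\|^2\le512\,g_{k_j}(K_j)^2$, where $K_j$ is the body of
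round $j$. That body is the projection of $K$ onto
$V_j\oplus\dots\oplus V_\ell$. Its projections onto subspaces of this space are
again projections of $K$, so $g_{k_j}(K_j)\le g_{k_j}(K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
We may assume $F\ne0$. Take $\eps_j=\eps/\ell$. By Lemma~\ref{lem:tm} and
Jensen's inequality the error is at most
$\sqrt{2048}\,\ell^{3/2}\,\Gvollb(F,\eps)$. Now use~\eqref{eq:rounds} and
$\sqrt{2048}<46$.
\end{proof}

\begin{remark}
The proof is complete, but it may help to see where the conjecture enters
in~\cite{HT10}: it allows the choice $\xi=0$ in Lemma~\ref{lem:tilt}. Let $M_K$
be the covariance of the uniform measure on $K$, so that
$\Sigma(0)=(d+1)(d+2)M_K$. The marginal of that measure on the span of the top
$k$ eigenvectors has an even log-concave density $f$ with
$\sup f\ge w^{-k}$. The slicing theorem in the form
$(\sup f)^2\det\mathrm{Cov}(f)\le1$ \cite[Theorem~1.1]{KM26} then gives
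$\sigma_k\le(d+1)(d+2)w^2$. The freedom to tilt makes this appeal unnecessary.
\end{remark}

\section{Tight bounds for random queries}\label{sec:random}

This section proves Theorem~\ref{thm:random}. Both parts come down to counting
how many balls are needed to cover $K=FB_1^n$.

\subsection{Upper bound for bounded entries}

\begin{lemma}\label{lem:maurey}
If $F\in[-1,1]^{d\times n}$ and $k\le d\le n$, then
$g_k(K)^2=O(dk\ln(en/k))$.
\end{lemma}

\begin{proof}
Let $L=\ln(en/k)\ge1$. By Fact~\ref{fact:cover} it suffices to cover $K$ by
$(3e)^k$ balls of radius $\sqrt{2dL/k}$. The columns of $F$ have norm at most
$\sqrt d$, so one ball suffices if $k<L$. Otherwise let
$q=\lfloor k/L\rfloor\ge k/(2L)$. Each $z\in K$ is the mean of a random signed
column of $F$. The average of $q$ independent copies has mean squared distance
at most $d/q\le2dL/k$ from $z$. So the averages of $q$ signed columns can serve
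as centers, and their number is at most
\[
\binom{2n+q-1}q\le\Bigl(\frac{3en}q\Bigr)^q\le(3Le^L)^{k/L}\le(3e)^k.
\]
Here we used that $(3en/t)^t$ increases for $t\le3n$, and that $3L\le3^L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}, part 1]
Independent Laplace noise of scale $d/\eps$ in each coordinate is
$\eps$-differentially private and has error $O(d^{3/2}/\eps)$. For the other
bound, run ${\bf TM}$ with $\eps_j=\eps/(j(j+1))$. By~\eqref{eq:rounds} we have
$k_j\le2^{1-j}d$, and $t\ln(en/t)$ increases for $t\le n$. So
Lemma~\ref{lem:maurey} gives $g_{k_j}(K)^2=O(j2^{-j}d^2\ln(en/d))$. The series
$\sum_jj^3(j+1)^22^{-j}$ converges, so by Lemma~\ref{lem:tm} the error is
$O(\eps^{-1}d\sqrt{\ln(en/d)})$.
\end{proof}

\subsection{Lower bound for random signs}

\begin{lemma}\label{lem:random}
Let $512\le d\le n/2$, $\eps\le1$ and $L=\ln(en/d)$. For all but an
$e^{-d/256}$ fraction of $F\in\{-1,1\}^{d\times n}$, every
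$\eps$-differentially private mechanism has error
$\Omega(\eps^{-1}d\sqrt{\min\{d,L\}})$.
\end{lemma}

\begin{proof}
Let $q=\lceil d/(16L)\rceil\le d/8$ and
$b=\lfloor n/q\rfloor\ge\max\{16,e^L\}$. Fix $q$ disjoint blocks of $b$
coordinates each. Let $X\in\{0,1\}^n$ select one uniformly random coordinate
from each block, and let $X'$ be an independent copy. The points $Y=FX/q$ and
$Y'=FX'/q$ lie in $K$.

The probability that $X$ and $X'$ agree on more than $q/2$ blocks is at most
$2^qb^{-q/2}\le b^{-q/4}\le e^{-d/64}$. Fix $X,X'$ for which this does not
happen, and let $F$ be random. The coordinates of $F(X-X')$ are independent,
and each is a sum of at least $q$ random signs. The fourth moment of such a sum
is at most three times its squared variance. By the Paley--Zygmund inequality,
its square is at least $q/4$ with probability at least $3/16$. By Hoeffding's
inequality, this holds for at least $d/16$ coordinates except with probability
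$e^{-d/32}$. With $\rho=\frac18\sqrt{d/q}$ we conclude that
\[
\Pr_{F,X,X'}\bigl[\|Y-Y'\|<\rho\bigr]\le2e^{-d/64}.
\]
By Markov's inequality, all but a $2e^{-d/128}\le e^{-d/256}$ fraction of the
matrices $F$ satisfy $\Pr_{X,X'}[\|Y-Y'\|<\rho]\le e^{-d/128}$.

Fix such an $F$. If $K$ is divided into $N$ cells, then $Y$ and $Y'$ fall in the
same cell with probability at least $1/N$. So a cover of $K$ by balls of radius
less than $\rho/2$ has at least $e^{d/128}$ members. For
$\lambda=\lceil d/(256\eps)\rceil$ we have $2e^{\eps\lambda}<e^{d/128}$. By
Lemma~\ref{lem:packing}, the error $\alpha$ must satisfy
$4\alpha/\lambda\ge\rho/2$. The claim follows since $d/q\ge\min\{d,8L\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}, part 2]
Every sign matrix has $g_1(K)\ge2$, so Theorem~\ref{thm:main} settles the case
$d<512$. Otherwise let $t=\lfloor\sqrt{n/(2d)}\rfloor$ and take $t$ disjoint
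groups of $2dt$ columns. A mechanism for $F$ restricts to a mechanism for each
of these submatrices. They are independent, so the conclusion of
Lemma~\ref{lem:random} holds for at least one of them except with probability
$e^{-dt/256}=e^{-\Omega(\sqrt{nd})}$. For these submatrices
$L=\ln(2et)\ge\frac12\ln(n/d)$, which gives the stated bound.
\end{proof}

\end{document}
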